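# Sum-Product Queries in Small Space: An Algorithm and a Conditional Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every fixed scalar sum-product query can be evaluated in constant space, but the exponent of the running time may grow with the query. We ask which classes of scalar queries, of unrestricted arity, keep a bounded time exponent in space $N^s$ for every fixed $s>0$, where $N$ is the database size. We prove that this holds, over every commutative semiring, whenever the queries have bounded fractional hypertree width and their primal graphs have no long induced paths. Conversely, every recursively enumerable class of self-join-free Boolean queries that violates either condition is at least as hard as the class of path queries. The two conditions therefore give an exact characterization for such classes, under the necessary hypothesis that the path queries themselves lack the property. The tractable side contains acyclic queries whose pseudo-tree exponent and submodular depth are unbounded.

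## 1 Introduction

A tree decomposition makes a query fast to evaluate by storing intermediate results. These can be as large as the database, or larger. Deeds, Merkl, Pichler and Suciu [9] began a systematic study of this cost for sum-product queries (SPQs). They arranged several classes of query plans in a hierarchy according to their space and time exponents. They left two directions open: finding lower bounds, and understanding what data partitioning, the technique behind submodular width, can do in small space.

We address both directions for classes of queries. Our question is which classes remain tractable when memory is an arbitrarily small power of the input size.

**Definition 1.1 (Small-Space Tractability).** Let $s>0$. A class $\mathcal Q$ of queries is *$s$-tractable* if one algorithm evaluates every $Q\in\mathcal Q$, on databases of size $N$, in space $f(Q)\,N^s$ and time $f(Q)\,N^t$. Here $f$ is computable, the input is read-only and is not charged, and $t$ does not depend on $Q$.

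For bounded arity there is an established structural theory. Grohe [13] showed that treewidth governs time. Chen and Müller [6] showed that bounded treedepth gives parameterized logarithmic space, and that all other classes are at least as hard as the *path queries*
$$\mathrm{Path}_k()\leftarrow R_1(v_0,v_1)\otimes R_2(v_1,v_2)\otimes\cdots\otimes R_k(v_{k-1},v_k).$$

For unbounded arity, bounded fractional hypertree width ($\mathit{fhw}$) gives a bounded time exponent [14]. For Boolean queries, so does bounded submodular width [17]. The natural candidates for small space are the corresponding versions of treedepth. The best time exponent of a pseudo-tree [9, 12] is the fractional hypertree depth. Tjaden Schoell and Vinall-Smeeth [21] study this measure, together with the smaller submodular and adaptive depths, for factorized representations.

All three depths turn out to be too restrictive for Definition 1.1. The additional parameter we need is $\ell(Q)$, the largest number of vertices on an induced path in the primal graph of $Q$.

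**Our Contributions.** As in [9], the atoms of an SPQ have distinct relation symbols. Our main theorem uses no complexity assumption.

**Theorem 1.2.** *Let $\mathcal Q$ be a recursively enumerable class of scalar SPQs.*

*(a) If $\mathit{fhw}$ and $\ell$ are bounded on $\mathcal Q$, then $\mathcal Q$ is $s$-tractable for every $s>0$, over every commutative semiring.*

*(b) If $\ell$ is unbounded on $\mathcal Q$ and $\mathcal Q$ is $s$-tractable over the Booleans, then so are the path queries.*

*(c) If $\ell$ is bounded and $\mathit{fhw}$ is unbounded on $\mathcal Q$, then Boolean evaluation of $\mathcal Q$ is W[1]-hard. If moreover $\mathcal Q$ is $s$-tractable over the Booleans, then the Boolean path queries are $13s$-tractable.*

Call the following statement the **Path Hypothesis**: for some $s>0$, the Boolean path queries are not $s$-tractable. Theorem 1.2 immediately gives the dichotomy.

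**Corollary 1.3.** *Let $\mathcal Q$ be a recursively enumerable class of Boolean SPQs.*

1. *Under the Path Hypothesis, $\mathcal Q$ is $s$-tractable for every $s>0$ if and only if $\mathit{fhw}$ and $\ell$ are bounded on $\mathcal Q$.*
2. *Suppose that $\mathrm{FPT}\ne\mathrm{W}[1]$ and that the Boolean path queries are not $s$-tractable for any $s<1$. Then $\mathcal Q$ is $s$-tractable either for every $s>0$ or for no $s<1$.*

The hypothesis in part 1 cannot be weakened, because it is the conclusion for the class of path queries. Its failure would improve the best known space-time tradeoff for directed reachability (Sec. 6). The dichotomy extends to Boolean queries with self-joins by passing to cores.

For bounded arity our condition is equivalent to bounded treedepth [18], so the new content lies in unbounded arity. There, data partitioning plays two different roles. It is the basis of our algorithm, which handles classes of unbounded adaptive depth (Sec. 3). Under the Path Hypothesis, however, it cannot make a class of unbounded $\mathit{fhw}$ tractable for every $s>0$.

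The algorithm (Sec. 4) builds on recursive search with caching [7, 8] and heavy-light partitioning [2, 17]. Treating small separators as free and paying for other variables is also the idea behind Rambaud's $k$-treedepth [20]. Our main step is to show that the recursion has bounded depth when long induced paths are absent (Sec. 5).

The reduction (Sec. 6) follows the embedding approach of Marx [17] and of Fan, Koutris and Zhao [11]. It uses fractional separators, as in [15, 17], and two-phase random routing [22]. The exponent of its size blow-up is an absolute constant, so we do not need the Exponential Time Hypothesis. Lanzinger [16] compares fixed-parameter and polynomial-time tractability under other structural restrictions.

## 2 Preliminaries

Fix a commutative semiring $(\mathbb K,\oplus,\otimes,\mathbf 0,\mathbf 1)$. A *scalar SPQ* has the form $Q()\leftarrow\bigotimes_i R_i(X_i)$, with variable set $V=\bigcup_iX_i$. We call the sets $X_i$ *edges* and assume that they are nonempty. A database lists, for each $R_i$, its *support*: the tuples with nonzero value, together with these values. Let $N\ge2$ be the total number of listed tuples, and let $\mathbf{dom}$ be the set of domain values in them. The answer is
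$$\bigoplus_{p\in\mathbf{dom}^V}\ \bigotimes_iR_i(p[X_i]).$$
We write $p[Y]$ for the restriction of an assignment to $Y$, and $pq$ for the union of assignments to disjoint sets.

In the *primal graph* $G$, two variables are adjacent if some edge contains both. Paths, connectivity and components always refer to induced subgraphs of $G$. The set $\partial C$ consists of the vertices outside $C$ with a neighbor in $C$. Two sets *touch* if they intersect or contain adjacent vertices.

Let $\rho^*(B)$ be the fractional edge cover number of $B\subseteq V$. We use the *AGM bound* [3, 14] in the following form. If every edge $e$ meeting $B$ is given at most $m\ge1$ tuples on $e\cap B$, then at most $m^{\rho^*(B)}$ tuples on $B$ project into all these sets.

A *tree decomposition* $(T,\chi)$ is a rooted tree with bags $\chi(t)\subseteq V$. Every edge lies in a bag, and the bags containing any one variable form a subtree. The least possible value of $\max_t\rho^*(\chi(t))$ is $\mathit{fhw}(Q)$. We use two standard facts.

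- **(T1)** The nodes whose bags meet a nonempty connected set $C$ form a subtree. We call its root $\mathrm{top}(C)$.
- **(T2)** An independent subset of $B$ has at most $\rho^*(B)$ elements.

**Complexity analysis of algorithms.** We use a RAM with read-only input. A memory word holds a domain value, a semiring element, or $O(\log N)$ bits, and semiring operations have unit cost. Constants in $O(\cdot)$ may depend computably on the query. We assume no indexes and no ordering of the input.

## 3 The Limits of Pseudo-Trees

A *pseudo-tree* is a rooted tree on $V$ in which every edge of $Q$ lies on a branch. Its time exponent is the largest $\rho^*$ of a branch [9].

The *adaptive depth* allows the pseudo-tree to depend on weights. It is the maximum, over nonnegative variable weights that give each edge total weight at most 1, of the least possible weight of the heaviest branch. It is a lower bound on both submodular depth and the pseudo-tree exponent [21].

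**Example 3.1.** The variables of $Q_h$ are the non-root nodes of the complete $h$-ary tree of depth $h$. For each inner node $p$ there is one atom. It contains the children of $p$ and all non-root nodes on the path from the root to $p$. Thus two variables are adjacent exactly when they are siblings or one is an ancestor of the other.

**Theorem 3.2.** *The query $Q_h$ has $\mathit{fhw}(Q_h)=1$ and $\ell(Q_h)\le4$, but its adaptive depth is at least $h/2$.*

*Proof.* The atoms, arranged like the inner nodes, form a tree decomposition.

Take an induced path and a highest vertex $v$ on it. The path stays in the subtrees of $v$ and its siblings. Each such subtree is attached to the others only through its root, and this root is adjacent to the rest of its subtree. The roots form a clique, so the path contains at most two of them. It therefore has at most four vertices.

Let $G_d$ be the graph of the construction with branching $h$ and depth $d$. It consists of $h$ pairwise touching blocks, each an apex joined to a copy of $G_{d-1}$. We claim that a pseudo-tree containing $G_d$ has $hd$ of its vertices on one branch. This is trivial for $d=0$.

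Each block is connected, so it has a vertex that is a pseudo-tree ancestor of all its other vertices. Since the blocks touch, these $h$ vertices lie on one branch. Consider the block of the lowest one. By induction, its copy of $G_{d-1}$ has $h(d-1)$ vertices on a branch. Its apex and the other $h-1$ chosen vertices extend this to $hd$.

Every atom has fewer than $2h$ variables. Giving each variable weight $1/(2h)$ yields the bound. ∎

A related failure of the independence variant of treedepth is studied in [5]. The cached plans of [9] are charged a space exponent of at least 1 as soon as they store a variable. To go below 1, we let the data decide what is stored.

## 4 Caching Heavy Keys

**Example 4.1.** In $Q_h$, suppose that the variables down to $p$ are fixed, and let $v$ be a child of $p$. Call a value of $v$ heavy if, in some atom containing $v$, it occurs in more than an $N^{-s}$ fraction of the remaining tuples. There are $O(N^s)$ heavy values. We can evaluate the subtree of $v$ once for each of them and store the results.

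For other values we recompute the subtree on demand. Each such step shrinks every relation below $v$ by a factor of at least $N^s$. Recomputation is therefore nested at most $1/s$ times.

In this example a separator variable stays relevant throughout its subtree. In general it does not, and the useful separators need not be intersections of neighboring bags. Our algorithm searches for them.

Throughout Sections 4 and 5, fix integers $w\ge\mathit{fhw}(Q)$ and $\ell\ge\ell(Q)$, and a tree decomposition whose bags satisfy $\rho^*\le w$. Fix a rational $0<s\le1$ and put $\Delta=\lceil N^{s/w}\rceil$.

**Definition 4.2.** A *cell* is a nonempty subset of an edge. A *filter* is a set $\Gamma$ of partial assignments such that $p\in\Gamma$ if and only if $p[Y]\in\Gamma$ for every cell $Y$ on which $p$ is defined.

Let $\Gamma_0$ be the filter of all partial assignments that agree with some support tuple of every atom they meet. Write $\Gamma_0(B)$ for its members with variable set $B$. The AGM bound gives $|\Gamma_0(B)|\le N^{\rho^*(B)}$.

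A *factor* is a $\mathbb K$-valued function of a set of variables, called its *scope*. It is either an input relation or a stored table. For a list $\Phi$ of factors, $\Phi[K]$ denotes those whose scope meets $K$.

A recursive call works on a region $C$. The variables in $A\subseteq C$ are *live*, and those in $C\setminus A$ have already been summed out into tables.

**Definition 4.3.** A call $\mathrm{SOLVE}(C,A,z,\Gamma,\Phi)$, where $z$ assigns the variable set $Z$ and $\Gamma$ is a filter, is *valid* if:

- **(V1)** $C$ is connected, $\emptyset\ne A\subseteq C$, $Z\cap C=\emptyset$, $\partial C\subseteq Z$, and $z\in\Gamma\subseteq\Gamma_0$.
- **(V2)** Each scope in $\Phi$ lies in $Z\cup A$. Any two of its live variables are joined by a path whose inner vertices lie in $C\setminus A$.
- **(V3)** For every component $J$ of $C\setminus A$, the set $\partial J\cap C$ lies in a bag.

The call must return
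$$\mathrm{val}(A,z,\Gamma,\Phi)=\bigoplus_{a\in\mathbf{dom}^A:\ za\in\Gamma}\ \bigotimes_{\varphi\in\Phi}\varphi(za).$$

The answer to $Q$ is the product, over the components $C$ of $G$, of these values with $A=C$, empty $z$, filter $\Gamma_0$, and the atoms in $C$.

**Heavy tuples.** For a subset $B$ of a bag, let $n_B(p)$ count the members of $\Gamma_0(B)$ that agree with $p$ on their common variables. For a cell $Y\subseteq A$, the set of *heavy* tuples is
$$H_Y=\{\,y\in\mathbf{dom}^Y : n_B(zy)>n_B(z)/\Delta\text{ for some subset }B\supseteq Y\text{ of a bag}\,\}.\tag{1}$$
Since $\sum_y n_B(zy)=n_B(z)$, we have $|H_Y|\le2^{|V|}\Delta$.

Let $\lambda$ be a set of cells contained in $A$. The filter $\Gamma_\lambda$ consists of those $p\in\Gamma$ that satisfy
$$p[Y]\in H_Y\iff Y\in\lambda$$
for every cell $Y\subseteq A$ on which $p$ is defined. The algorithm treats each $\lambda$ separately, and maintains a shrinking live set $A'\subseteq A$.

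**Definition 4.4.** A *piece* is a connected set $K\subseteq C$ that meets $A'$ and whose boundary $U=\partial K\cap C$ is contained in $A'$ and in some bag. It is *narrow* if $U\cap e\in\lambda$ for every edge $e$ that meets $U$.

While $A'\ne\emptyset$, the set $C$ is itself a narrow piece. To evaluate a piece $K$ with $t=\mathrm{top}(K)$, we loop over the variables
$$X=(\chi(t)\cap K\cap A')\ \cup\ \bigcup_J(\partial J\cap K),\tag{2}$$
where $J$ ranges over the components of $K\setminus A'$ that meet $\chi(t)$. Note that $X\subseteq K\cap A'$.

**Algorithm 1.**

```
SOLVE(C, A, z, Γ, Φ)
 1  store H_Y for every cell Y ⊆ A;  OUT ← 0
 2  for every set λ of cells contained in A:
 3     A' ← A;  Φ' ← Φ
 4     while A' ≠ ∅:
 5        choose a narrow piece K with top(K) as deep as possible
 6        U ← ∂K ∩ C;  X ← the set in Eq. (2)
 7        PARTS ← the components of K \ X that meet A'
 8        Ψ ← the factors in Φ'[K] that meet no member of PARTS
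 9        for y ∈ dom^U with zy ∈ Γ_λ:
10           M(y) ← 0                        (M is a new table with scope U)
11           for x ∈ dom^X with zyx ∈ Γ_λ:
12              TMP ← product of φ(zyx) over φ ∈ Ψ
13              for C' ∈ PARTS:
14                 TMP ← TMP ⊗ SOLVE(C', A' ∩ C', zyx, Γ_λ, Φ'[C'])
15              M(y) ← M(y) ⊕ TMP
16        replace Φ'[K] by M in Φ';  A' ← A' \ K
17     OUT ← OUT ⊕ (product of φ(z) over φ ∈ Φ')
18  return OUT
```

Filters are never materialized. Membership is tested against the input and the heavy lists on the stack.

**Theorem 4.5.** *Algorithm 1 evaluates $Q$ in space $O(N^s)$. If at most $d$ calls are ever on the stack, its time is $O(N^{(w^2+2w)d+2})$.*

*Proof Sketch.* The sets $\lambda$ partition the terms of the sum, and line 16 is a variable elimination step. The AGM bound limits the table of a narrow piece to $O(\Delta^w)$ keys. Each call loops over sets whose cover numbers add up to at most $w^2+2w$. Appendix A gives the full proof. ∎

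## 5 Bounding the Recursion

So far we have not used the bound on induced paths. It enters through the stack depth. Let $q$ be the least number such that every red-blue coloring of the 4-element subsets of $[q]$ has an all-red set of size $3\ell+1$ or an all-blue set of size $2w+2$. It exists by Ramsey's theorem and depends only on $w$ and $\ell$.

**Theorem 5.1.** *With $r=\lfloor w+w^2/s\rfloor$, the stack of Algorithm 1 always holds fewer than $(2r+2)^q$ calls. Consequently, $Q$ is evaluated in space $O(N^s)$ and time $O(N^t)$, where $t=(6w^2/s)^{q+1}$.*

*Proof Sketch.* The tops of the pieces on the stack descend along a branch of $T$. Consider three of their bags. Either the variables common to the last two separate the first from the second within the first call's region, or they do not.

If they do, then with few exceptions they cut off a piece deeper than the one chosen in line 5. That piece was not narrow, so some non-heavy tuple has since been fixed. This divides a count $n_B$ at the last bag by at least $\Delta$, which cannot happen often.

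A deep stack thus has a long subsequence without such separations. This gives a connected set spanning each interval of the subsequence. Ramsey's theorem then yields either a long induced path or a large independent set in one bag. Appendix B gives the full proof. ∎

Theorem 5.1 proves Theorem 1.2(a), since a suitable tree decomposition can be found by exhaustive search. For fixed $w$ and $\ell$, the time exponent is polynomial in $1/s$. For acyclic queries we have $w=1$ and $q=3\ell+1$, so $t=(6/s)^{3\ell+2}$.

## 6 Embedding Path Queries

All queries in this section are Boolean.

**Definition 6.1.** A query $Q'$ *reduces to $Q$ with blow-up $c$* if each database of size $N$ for $Q'$ can be mapped to a database of size $O(N^c)$ for $Q$ with the same answer. The new tuples must be listable in space $O(1)$ and time $O(N^{c+1})$.

By repeating the listing at every input access, an algorithm for $Q$ with space-time exponents $(s,t)$ gives one for $Q'$ with exponents $(cs,\ ct+c+1)$.

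**Example 6.2.** Suppose that $G$ has an induced path $v_0,\dots,v_k$. Every edge contains at most two of these vertices, and if it contains two, they are consecutive. Give all other variables one fixed value. An atom containing $v_{i-1}$ and $v_i$ receives the $i$-th relation of $\mathrm{Path}_k$. An atom containing one path variable allows every value for it, and an atom containing none receives one tuple. This reduces $\mathrm{Path}_k$ to $Q$ with blow-up 1.

Call a query *subcubic* if every atom has at most two variables and every variable occurs in at most three atoms. Path queries are subcubic.

**Theorem 6.3.** *If $\mathit{fhw}(Q)\ge5000\,k\,\ell(Q)$, then every subcubic query $Q'$ with $k$ atoms reduces to $Q$ with blow-up 13. The reduction can be computed from $Q$ and $Q'$.*

*Proof Sketch.* Large width rules out cheap balanced separators. Because induced paths are short, this gives a flow of low congestion between random pairs of edges. We then find $k$ edges that are nearly saturated by disjoint parts of the flow, and store the relations of $Q'$ there. Each value is split into digits, and each digit is carried by its own connected set of variables. Appendix C gives the full proof. ∎

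*Proof of Theorem 1.2(b) and (c).* For (b), given $k$, enumerate $\mathcal Q$ until a query with $\ell(Q)>k$ appears, and apply Example 6.2.

For (c), given a subcubic query, enumerate $\mathcal Q$ until Theorem 6.3 applies. If $\mathcal Q$ is $s$-tractable, the subcubic queries are therefore $13s$-tractable. The same construction is a parameterized reduction. Evaluation is W[1]-hard for every recursively enumerable class of bounded-arity queries whose cores have unbounded treewidth [13], and the self-join-free subcubic queries form such a class. ∎

**Self-joins.** For a Boolean conjunctive query $Q$ with self-joins, let $Q^\circ$ be its core with a fresh relation symbol for each atom.

**Corollary 6.4.** *Under the Path Hypothesis, a recursively enumerable class of Boolean conjunctive queries is $s$-tractable for every $s>0$ if and only if $\mathit{fhw}(Q^\circ)$ and $\ell(Q^\circ)$ are bounded on the class.*

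*Proof.* The queries $Q$ and $Q^\circ$ reduce to each other with blow-up 1, by the standard argument [6, 13]. To reduce $Q$ to $Q^\circ$, copy the relations, enforcing any repeated variables.

Conversely, tag each value in a database for $Q^\circ$ with its variable, and merge the relations that came from the same symbol. A solution of $Q^\circ$ maps the core into this database. For any homomorphism from the core into it, the tags define an endomorphism of the core, which is an automorphism. After composing with its inverse, every variable carries its own tag, and we obtain a solution of $Q^\circ$. Now apply Corollary 1.3. ∎

**Evidence for the Path Hypothesis.** Suppose that the path queries are $s$-tractable with time exponent $t$. In an $n$-vertex directed graph, reachability within $k^{j+1}$ steps is an instance of $\mathrm{Path}_k$ over reachability within $k^j$ steps. Answer each input access with $O(n^2)$ recursive calls. This decides reachability in space $O(n^{2s}\log n)$ and time $O(n^{2t+2})^{\lceil\log_kn\rceil}$. For every $\varepsilon>0$, a large enough $k$ makes the time $O(n^{\varepsilon\log n})$.

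In space $n^{1-\delta}$, the best known time is $n^{\Theta(\log n)}$ [4], and this is optimal in the NNJAG model [10]. Related conjectures on the space needed by dynamic programming appear in [1, 19].

## 7 Conclusion and Open Directions

Bounded fractional hypertree width and bounded induced path length suffice for evaluating scalar SPQs with a bounded time exponent in space $N^s$, for every $s>0$. For recursively enumerable classes of Boolean SPQs, they are also necessary unless the path queries admit such algorithms.

**Sharper Exponents.** Our time exponent depends on $w$ and $\ell$ through a Ramsey number, and we do not expect this to be tight. Path queries can be evaluated in constant space with exponent $O(\log\ell)$. It is natural to ask for an exponent polynomial in $w$, $\log\ell$ and $1/s$. Our results concern whether exponents are bounded, so they do not settle the Triple $k$-Clique Conjecture of [9].

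**Constant Space.** Our bound diverges as $s\to0$, and we make no claim about $s=0$. The queries $Q_h$ are a concrete test of whether constant space and arbitrarily small polynomial space give different tractable classes.

## A Appendix for Section 4

### A.1 Lemmas for Theorem 4.5

**Lemma A.1.** *Every $C'\in\mathrm{PARTS}$ avoids $\chi(\mathrm{top}(K))$. All bags meeting $C'$ belong to proper descendants of $\mathrm{top}(K)$.*

*Proof.* Let $v\in K\cap\chi(\mathrm{top}(K))$. If $v\in A'$, then $v\in X$. Otherwise $v$ lies in a component $J$ of $K\setminus A'$ with $\partial J\cap K\subseteq X$. Then $J$ is a component of $K\setminus X$ with no live variable, so it is not in PARTS. The second statement follows from $C'\subseteq K$ and (T1). ∎

**Lemma A.2.** *Suppose that (V1) and (V2) hold for $A'$ and $\Phi'$. Let $L\subseteq C$ satisfy $\partial L\cap C\subseteq A'$. Then:*

1. *Every scope in $\Phi'[L]$, and every cell in $Z\cup A'$ that meets $L$, lies in $Z\cup(\partial L\cap C)\cup(A'\cap L)$.*
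2. *The paths in (V2) between two variables of $L$ stay in $L$.*
3. *Every component of $L\setminus A'$ is a component of $C\setminus A'$.*

*Proof.* When a path in $C$ starts in $L$ and leaves it, its first vertex outside $L$ belongs to $\partial L\cap C\subseteq A'$. For a path as in (V2), that vertex must be its endpoint. A path in $C\setminus A'$ cannot leave $L$ at all. This proves all claims except the one about cells. A cell meeting $L$ is a clique, so it lies in $L\cup\partial L$, and $\partial L\setminus C\subseteq\partial C\subseteq Z$. ∎

### A.2 Proof of Theorem 4.5

**Correctness.** We show by induction on $|C|$ that a valid call makes only valid calls and returns the required value.

Each $a\in\mathbf{dom}^A$ with $za\in\Gamma$ satisfies $za\in\Gamma_\lambda$ for exactly one $\lambda$. It therefore suffices to show that an iteration of the while loop preserves (V2), (V3) and $\mathrm{val}(A',z,\Gamma_\lambda,\Phi')$. The loop terminates because each iteration removes a live variable.

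For $C'\in\mathrm{PARTS}$ we have $\partial C'\cap C\subseteq U\cup X\subseteq A'$. Hence (V1) holds for the call in line 14. Lemma A.2 with $L=C'$ gives (V2) and (V3). Lemma A.1 gives $|C'|<|C|$, so the induction hypothesis applies.

The set $A'\cap K$ is the disjoint union of $X$ and the sets $A'\cap C'$. By Lemma A.2, no scope or cell meets two members of PARTS, and the scopes in $\Psi$ lie in $Z\cup U\cup X$. Once $zyx\in\Gamma_\lambda$ is fixed, both the product of the factors and membership in $\Gamma_\lambda$ split over PARTS. Distributivity gives
$$M(y)=\mathrm{val}(A'\cap K,\ zy,\ \Gamma_\lambda,\ \Phi'[K]).$$

Now let $a$ assign $A'\cap K$ and let $a'$ assign $A'\setminus K$. By Lemma A.2 with $L=K$,
$$za'a\in\Gamma_\lambda\iff za'\in\Gamma_\lambda\ \text{ and }\ z\,a'[U]\,a\in\Gamma_\lambda.$$
The factors in $\Phi'[K]$ depend only on $z\,a'[U]\,a$, and the other factors do not depend on $a$. Summing over $a$ first thus replaces $\Phi'[K]$ by $M(a'[U])$. So line 16 preserves the value. The table $M$ is only read at members of $\Gamma_\lambda$ that extend $z$, so every key that is read has been stored.

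After line 16, any two variables of $U$ are joined through $K$, which contains no live variable. This gives (V2) for $M$, and the paths for the remaining factors are still valid. The set $K$ becomes a component of $C\setminus A'$, and its boundary $U$ lies in a bag. The components outside $K$ are unchanged. Thus (V3) holds.

**Space.** A call stores $O(\Delta)$ heavy tuples. If $y$ is a key of $M$, narrowness gives $y[U\cap e]\in H_{U\cap e}$ for every edge $e$ meeting $U$. Since $U$ lies in a bag, the AGM bound gives at most $(2^{|V|}\Delta)^w=O(N^s)$ keys. Each call holds $O(1)$ tables, and at most $|V|$ calls are on the stack.

**Time.** Testing a filter or reading a factor takes time $O(N)$ by scanning. We can list $\Gamma_0(B)$ by backtracking in space $O(1)$ and time $O(N^{\rho^*(B)+2})$. Indeed, each prefix of $B$ has at most $N^{\rho^*(B)}$ surviving assignments, and each has $O(N)$ candidate extensions. Every heavy tuple on $Y$ lies in $\Gamma_0(Y)$, which has at most $N$ members. So line 1 takes time $O(N^{w+3})$.

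Distinct components $J$ in Eq. (2) do not touch, and they all meet one bag. By (T2) there are at most $w$ of them. By (V3), $\rho^*(X)\le w+w^2$. We implement lines 9 and 11 by listing $\Gamma_0(U)$ and $\Gamma_0(X)$ and testing the filter. A call then makes $O(N^{w^2+2w})$ recursive calls and spends time $O(N^{w^2+2w+2})$ outside them. Summing over $d$ levels proves the bound. ∎

## B Appendix for Section 5

Consider a moment when the calls $0,\dots,n$ are on the stack and each has chosen a piece. For call $i$, write $C_i,z_i,Z_i,\lambda_i,A'_i,K_i$ for its current values, and put $t_i=\mathrm{top}(K_i)$. The algorithm and Lemma A.1 give the following facts.

- **(S1)** The regions $C_i$ are nested, and $C_{i+1}$ meets only bags strictly below $t_i$. In particular, $t_0,t_1,\dots,t_n$ descend strictly along a branch.
- **(S2)** For $i<j$, we have $A'_j\subseteq A'_i$ and $Z_j\setminus Z_i\subseteq A'_i$.
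- **(S3)** For $i<j$, the assignment $z_j$ extends $z_i$ and belongs to the filter $\Gamma_{\lambda_i}$ of call $i$.

Call a triple $i<j<m$ of indices *open* if some connected subset of $C_i\setminus\chi(t_m)$ meets both $\chi(t_i)$ and $\chi(t_j)$. Otherwise call it *closed*.

### B.1 Lemmas for Theorem 5.1

**Lemma B.1.** *If $i_1<j_1<i_2<j_2<\dots<i_p<j_p<m$ and every triple $(i_a,j_a,m)$ is closed, then $p\le r$.*

*Proof.* For each of the pairs $(i,j)$, put
$$W=C_i\cap\chi(t_j)\cap\chi(t_m).$$

*First consider the pairs with $W\not\subseteq Z_{j+1}$.* For each, choose $u\in W\setminus Z_{j+1}$. By (S1), $u\notin C_{j+1}$. Since $\partial C_{j+1}\subseteq Z_{j+1}$, the vertex $u$ has no neighbor in $C_{j+1}$ either. The vertices chosen for later pairs all lie in $C_{j+1}$. The chosen vertices are therefore distinct and form an independent subset of $\chi(t_m)$. By (T2), there are at most $w$ such pairs.

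*Now consider a pair with $W\subseteq Z_{j+1}$.* Since $W\subseteq C_i$ avoids $Z_i$, (S2) gives $W\subseteq A'_i$. Let $K$ be the component of $C_i\setminus W$ that contains $C_{j+1}$. It meets $A'_i$ by (S2), and $\partial K\cap C_i\subseteq W\subseteq\chi(t_m)$. So $K$ was a piece when call $i$ chose $K_i$.

We claim that $K$ avoids $\chi(t_i)$. Otherwise, take a path in $K$ from $\chi(t_i)$ to $C_{j+1}$. By (S1) and (T1) it meets $\chi(t_j)$. Cut it at its first vertex in that bag. This last vertex is outside $W$, hence outside $\chi(t_m)$. The earlier vertices, if any, form a connected set that meets $\chi(t_i)$ and avoids $\chi(t_j)$. By (T1) they also avoid $\chi(t_m)$. This makes $(i,j,m)$ open, a contradiction.

Thus $K$ avoids $\chi(t_i)$ but meets a bag below it, so $\mathrm{top}(K)$ is strictly deeper than $t_i$. By the choice in line 5, $K$ was not narrow. Hence some cell $Y\subseteq W$ is not in $\lambda_i$. By (S3), the tuple $y=z_{j+1}[Y]$ is not heavy in call $i$.

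Put $B=\chi(t_m)\cap Z_m$. This set is the same for all pairs, and it contains $Y$ because $j+1\le m$. Eq. (1) gives
$$n_B(z_{j+1})\le n_B(z_iy)\le n_B(z_i)/\Delta.$$
The sequence $n_B(z_0),\dots,n_B(z_m)$ is nonincreasing and starts at a value of at most $N^w$. It ends at a value of at least 1, because $z_m[B]\in\Gamma_0(B)$. Different pairs account for different steps of this sequence. Since $\Delta\ge N^{s/w}$, there are at most $w^2/s$ pairs of the second kind. ∎

**Lemma B.2.** *Every set $I$ of at least $(2r+2)^a$ indices contains $a+1$ indices all of whose triples are open.*

*Proof.* We use induction on $a$, the case $a=0$ being trivial. Let $m=\max I$, and scan the other indices in increasing order, collecting them into blocks. If the next index $j$ forms a closed triple $(i,j,m)$ with some $i$ in the current block, discard $j$ and start a new block. Otherwise add $j$ to the current block.

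By Lemma B.1, at most $r$ indices are discarded. Some block therefore has at least $|I|/(r+1)-1\ge(2r+2)^{a-1}$ elements. Apply the induction hypothesis to this block and add $m$. ∎

**Lemma B.3.** *There are no $q+1$ indices all of whose triples are open.*

*Proof.* Suppose that $k_1<\dots<k_{q+1}$ are such indices, and put $\beta_a=\chi(t_{k_a})$. For $1\le a<b\le q$, choose a connected set $P_{a,b}\subseteq C_{k_a}\setminus\beta_{b+1}$ that meets $\beta_a$ and $\beta_b$. By (S1) and (T1),
$$P_{a,b}\cap\beta_c\neq\emptyset\iff a\le c\le b.\tag{3}$$
Color a quadruple $a<b<c<d$ in $[q]$ red if $P_{a,c}$ and $P_{b,d}$ touch, and blue otherwise.

Suppose that there is an all-blue set $a_1<\dots<a_{w+1}<c_1<\dots<c_{w+1}$. Then no two of the sets $P_{a_i,c_i}$ touch. By (3) they all meet $\beta_{c_1}$. This bag contains an independent set of size $w+1$, contradicting (T2).

So there is an all-red set $b_1<\dots<b_p$ with $p=3\ell+1$. Consecutive sets in the sequence
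$$P_{b_1,b_3},\ P_{b_2,b_4},\ \dots,\ P_{b_{p-2},b_p}$$
touch, so their union is connected. Take a shortest path in this union from $\beta_{b_1}$ to $\beta_{b_p}$. It is an induced path of $G$, and by (T1) it meets all $p$ bags $\beta_{b_i}$. By (3), each of its vertices lies in at most three of these bags. It therefore has more than $\ell$ vertices, a contradiction. ∎

### B.2 Proof of Theorem 5.1

Every call chooses a piece at some point. Lemmas B.2 and B.3 therefore show that the maximum number $d$ of calls on the stack is less than $(2r+2)^q$. Since $2r+2\le6w^2/s$, the time exponent in Theorem 4.5 is at most
$$(w^2+2w)d+2\ \le\ 3w^2(d+1)\ \le\ (6w^2/s)^{q+1}.\qquad∎$$

## C Appendix for Section 6

Let $\ell=\ell(Q)$, assume $\mathit{fhw}(Q)\ge5000k\ell$, and put $\theta=40k\ell$.

### C.1 Lemmas for Theorem 6.3

The first lemma is the usual construction of a decomposition from balanced separators [14].

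**Lemma C.1.** *There is a probability distribution $\gamma$ on the edges with the following property. For every $S\subseteq V$ with $\rho^*(S)\le\theta$, some component of $V\setminus S$ is met by edges of total probability greater than $0.99$.*

*Proof.* Suppose not, and put $b=100(\theta+1)$. For every connected $C$ with $\rho^*(\partial C)\le b$, we build a tree decomposition of $G[C\cup\partial C]$ whose root bag contains $\partial C$ and whose bags have $\rho^*\le b+\theta+1$. We use induction on $|C|$.

Take a fractional cover of $\partial C$, increase its total weight to exactly $b$, and divide by $b$ to obtain a distribution. Choose a set $S$ that violates the property for this distribution, and add one vertex of $C$ to $S$. The root bag is $\partial C\cup(S\cap C)$.

Let $C'$ be a component of $C\setminus S$, and let $\widehat C$ be the component of $V\setminus S$ containing it. Then $\partial C'$ lies in the root bag and in $S\cup(\partial C\cap\widehat C)$. The edges of our cover that meet $\widehat C$ have weight at most $0.99b$. Hence $\rho^*(\partial C')\le\theta+1+0.99b=b$, and we attach the decomposition for $C'$ below the root.

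Applying this to the components of $G$ gives $\mathit{fhw}(Q)\le101(\theta+1)<5000k\ell$, a contradiction. ∎

**Lemma C.2.** *For some $n$ there is an $n\times n$ array of sets $P_{uv}\subseteq V$, each empty or connected, such that:*

1. *any two nonempty entries in the same row or column touch;*
2. *at most $0.03n^2$ entries are empty;*
3. *every edge meets at most $n^2/(20k)$ entries.*

*Proof.* Let $\gamma$ be as in Lemma C.1. A *routing* assigns to each ordered pair of edges either the empty set or a connected set meeting both edges. We require the pairs assigned the empty set to have probability at most $0.02$ under $\gamma\times\gamma$. The *load* of an edge $g$ is the probability that $g$ meets the set assigned to a random pair.

Let $\eta$ be any distribution on the edges, and put
$$S=\Big\{v\in V:\ \sum_{g\ni v}\eta(g)\ge1/\theta\Big\}.$$
The weights $\theta\eta$ cover $S$, so $\rho^*(S)\le\theta$. Let $\widehat C$ be the component given by Lemma C.1. Assign to each pair of edges that both meet $\widehat C$ a shortest path between them in $\widehat C$. Assign the empty set to all other pairs.

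This is a routing, since $1-0.99^2<0.02$. Its paths are induced, so each has at most $\ell$ vertices, all outside $S$. Its $\eta$-average load is therefore at most $\ell/\theta=1/(40k)$. By the minimax theorem, there is a distribution on routings under which every edge has expected load at most $1/(40k)$.

Sample edges $e_1,\dots,e_n,e'_1,\dots,e'_n$ independently from $\gamma$. For each position $(u,v)$, independently sample a routing, and let $P_{uv}$ be the set it assigns to $(e_u,e'_v)$. Property 1 holds because edges are cliques.

The counts in properties 2 and 3 have expectations at most $0.02n^2$ and $n^2/(40k)$. Entries that share neither a row nor a column are independent, so each count has variance $O(n^3)$. By Chebyshev's inequality and a union bound over the edges, all properties hold with positive probability for large $n$. ∎

Next we select the edges that will store the relations of $Q'$.

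**Lemma C.3.** *There are a set $F$ of positions with nonempty entries, a number $\kappa\ge1$, distinct edges $g_1,\dots,g_k$, and disjoint sets $F_1,\dots,F_k\subseteq F$ such that:*

1. *every row has either no position or at least $5n/6$ positions in $F$;*
2. *every edge meets the entries of at most $\kappa$ positions in $F$;*
3. *$|F_i|\ge\kappa/2$, and $g_i$ meets the entry of every position in $F_i$.*

*Proof.* Start with $F$ equal to the set of positions with nonempty entries, and proceed in rounds.

At the start of a round, clear every row that has fewer than $5n/6$ positions in $F$. Let $\kappa$ be the largest number of positions in $F$ whose entries meet a single edge. As long as some edge meets the entries of at least $\kappa/2$ unmarked positions in $F$, take it as the next $g_i$, let $F_i$ be the set of all those positions, and mark them. If this succeeds $k$ times, stop. Otherwise delete the marked positions from $F$, forget the chosen edges, and begin a new round.

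An unsuccessful round deletes at most $k\kappa$ marked positions, and the next value of $\kappa$ is less than half the current one. By Lemma C.2, all rounds together delete at most $2k\cdot n^2/(20k)=0.1n^2$ marked positions.

A row is cleared only if more than $n/6$ of its positions were empty or were deleted as marked. So at most $6(0.03+0.1)n<n$ rows are ever cleared. Hence $F$ stays nonempty, and $\kappa\ge1$ in every round. Since $\kappa$ cannot halve forever, some round succeeds. Its edges are distinct, because a chosen edge meets no entry that remains unmarked in $F$. ∎

**Lemma C.4.** *Let $Q'$ be subcubic, with atoms numbered $1,\dots,k$. For some $b$ there are connected sets $W_{x,j}\subseteq V$, one for each variable $x$ of $Q'$ and each $j\in[b]$, such that:*

1. *$W_{x,j}$ meets $g_i$ whenever $x$ occurs in atom $i$;*
2. *every edge meets $W_{x,j}$ for at most $13b$ pairs $(x,j)$.*

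*Proof.* For each variable $x$, build a random set $W_x$ in two steps. First, for each atom $i$ containing $x$, pick a position $(u_i,v_i)$ uniformly from $F_i$. There are at most three such atoms, so at least $n/2$ columns $v$ have all the positions $(u_i,v)$ in $F$. Second, pick one such column uniformly. Put
$$W_x=\bigcup_{i}\big(P_{u_iv_i}\cup P_{u_iv}\big).$$
This set is connected by Lemma C.2(1), and it meets each required $g_i$.

We count the expected uses of a position, summed over all $x$. The sets $F_i$ are disjoint and each atom has at most two variables. So a position is picked in the first step at most $4/\kappa$ times in expectation.

A row is therefore picked at most $4n/\kappa$ times in expectation. Conditioned on the first step, each column has probability at most $2/n$. So a position is used in the second step at most $8/\kappa$ times in expectation.

Only positions in $F$ are used, and an edge meets the entries of at most $\kappa$ of them. It thus meets at most 12 of the sets $W_x$ in expectation. Take $b$ independent copies of the whole construction. By the law of large numbers, property 2 holds with positive probability for large $b$. ∎

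### C.2 Proof of Theorem 6.3

The number $b$, the distinct edges $g_i$ and the sets in Lemma C.4 depend only on $Q$ and $Q'$. They can be found by exhaustive search. Call each pair $(x,j)$ a *wire*, with vertex set $W_{x,j}$.

Consider a database of size $N$ for $Q'$. Identify each domain value with the position of its first occurrence in the input, a number below $2N$. Write this number with $b$ digits in base $\beta=\lceil(2N)^{1/b}\rceil$. Wire $(x,j)$ will carry digit $j$ of the value of $x$.

A value of a variable $v\in V$ consists of one digit for each wire that contains $v$. For an atom of $Q$ with edge $g$, consider all assignments of digits to the wires that meet $g$. Each determines a tuple on $g$.

- If $g$ is none of $g_1,\dots,g_k$, include all these tuples.
- If $g=g_i$, include only those for which the digits of the variables of atom $i$ spell a tuple in its relation. All these digits are available by Lemma C.4(1).

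A solution of $Q'$ gives a digit to every wire, and hence a solution of $Q$. Conversely, in a solution of $Q$, two adjacent variables on a wire agree on its digit, because they share an atom. Wires are connected, so each carries a single digit. The relations on $g_1,\dots,g_k$ then show that these digits form a solution of $Q'$.

Each relation has at most $\beta^{13b}\le2^{13b}(2N)^{13}=O(N^{13})$ candidate tuples. They can be listed with a constant number of counters, and each can be tested in time $O(N)$ by scanning the input. This is a reduction with blow-up 13. ∎
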